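# THE ACCURACY OF SEMIDEFINITE BOUNDS FOR QUADRATIC OPTIMIZATION OVER THE ℓ¹ BALL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The positive part of the largest eigenvalue bounds the maximum of a quadratic form over the $\ell^1$ ball of $\mathbb R^n$ within a factor $n$. We show that semidefinite relaxations with a feasible region independent of the objective can improve this factor only by a power of the logarithm of their size. For sizes $3n^2\le s\le 2^n$, the best worst-case ratio lies between constant multiples of $n/\log^{61}s$ and $n/\log^{1/2}s$.

For the copositive (doubly nonnegative) bound obtained from the reformulation as a standard quadratic problem, the ratio lies between constant multiples of $n/\log^{15}n$ and $n/\log^2 n$. The same estimates solve the Balan–Jiang matrix problem up to logarithmic factors. The lower bound for general relaxations extends to $\ell^p$ balls, $1\le p<2$, with $n^{2/p-1}$ in place of $n$.

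**Key Words:** quadratic optimization, $\ell^1$ ball, Semidefinite Programming, copositive bounds, extended formulations, Balan–Jiang problem.

## 1 Introduction

Given a symmetric $n\times n$ matrix $C$, consider the problem

$$\mu_C=\max\{x^\top Cx : x\in B_1\},\qquad B_1=\{x\in\mathbb R^n:\|x\|_1\le 1\}. \tag{1}$$

Minimization is covered by changing the sign of $C$. Since $\mu_C\ge0$, an upper bound can be judged by its *ratio*: the least $\rho$ such that the bound is at most $\rho\mu_C$ for every $C$. The cheap bound $\max\{\lambda_{\max}(C),0\}$ has ratio at most $n$.

Nesterov [18] proposed a semidefinite bound for (1). Bomze, Locatelli and Tardella [7, Section 10.1] noted that its relative accuracy had not been established. They rewrote (1) as a standard quadratic problem (StQP), showed that the copositive bound for this StQP dominates Nesterov's bound, and introduced cuts that strengthen the copositive bound. Such dominance results do not say how accurate the bounds are, or how accurate a better one could be.

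In this paper we answer both questions up to logarithmic factors. The ratio $\rho^{\rm cop}(n)$ of the copositive bound satisfies

$$\frac{n}{\log^{15}n}\ \lesssim\ \rho^{\rm cop}(n)\ \lesssim\ \frac{n}{\log^2 n}. \tag{2}$$

Let $\rho(n,s)$ be the infimum of the ratios of all semidefinite relaxations of size at most $s$ whose feasible region does not depend on $C$. Then

$$\frac{n}{\log^{61}s}\ \lesssim\ \rho(n,s)\ \lesssim\ \frac{n}{\log^{1/2}s}\qquad\text{for } 3n^2\le s\le 2^n. \tag{3}$$

Thus such a relaxation needs size $\exp(n^{\Omega(\varepsilon)})$ to reach the ratio $n^{1-\varepsilon}$. These results require no complexity assumption, but they do not assert hardness for arbitrary algorithms. The exponents of the logarithms have not been optimized.

The rest of this section fixes notation and reviews earlier work. Section 2 treats eigenvalue bounds. Section 3 proves (2), and Section 4 proves (3). Section 5 draws consequences for other known bounds, including those with cuts chosen after seeing $C$. Section 6 deals with $\ell^p$ balls.

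### 1.1 Notation and semidefinite bounds

We denote by $\mathcal P$ and $\mathcal N$ the cones of positive semidefinite and of nonnegative symmetric matrices. We write $A\bullet X=\operatorname{trace}(AX)$, $e$ for the all-ones vector, $E=ee^\top$, and $e^i$ for the standard basis vectors. The matrix $|X|$ has entries $|x_{ij}|$, and $\|X\|_1=\sum_{ij}|x_{ij}|$. The symbol $\|\cdot\|$ is the Euclidean or operator norm. Logarithms are to base 2, $n\ge2$, and $\lesssim$ hides an absolute constant.

A *semidefinite bound of size $s$* has the form

$$\mu_C^{\mathcal R}=\sup\{C\bullet X:X\in\mathcal R\}.$$

Here $\mathcal R$ contains $xx^\top$ for all $x\in B_1$, and $\mathcal R$ is a projection of a set defined by affine equations and one linear matrix inequality of order $s$. Several blocks may be placed on the diagonal, and a linear inequality counts as a block of order one.

For $X\in\mathcal P$ put

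$$\gamma(X)=\min\Big\{\sum_k\|x^k\|_1^2 : X=\sum_k x^k(x^k)^\top\Big\},$$

and put $\gamma(X)=\infty$ otherwise. This is the gauge of $\operatorname{conv}\{xx^\top:x\in B_1\}$. By the separation theorem,

$$\text{the ratio of }\mu^{\mathcal R}\text{ equals }\sup\{\gamma(X):X\in\mathcal R\}. \tag{4}$$

For $X\in\mathcal P$ and a positive vector $\delta$, the Cauchy–Schwarz inequality gives

$$\gamma(X)\le\Big(\sum_i\delta_i^{-1}\Big)\operatorname{Diag}(\delta)\bullet X. \tag{5}$$

### 1.2 StQP formulation and earlier bounds

The substitution $x=[I\mid -I]y$ turns (1) into an StQP of order $2n$. The copositive bound of [7] is

$$\mu_C^{\rm cop}=\max\{Q\bullet Y:E\bullet Y=1,\ Y\in\mathcal P\cap\mathcal N\},\qquad Q=\begin{bmatrix}C&-C\\-C&C\end{bmatrix}.$$

Its size is at most $3n^2$. We also use the *direct bound*

$$\mu_C^{\rm dir}=\max\{C\bullet X:X\in\mathcal P,\ \|X\|_1\le1\},$$

whose constraint is familiar from sparse principal component analysis [8]. Bounds for (1) are compared in [5, 21, 25].

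The StQP has a polynomial-time approximation scheme when the error is measured against the range of the objective [6]. This does not control the ratio, because $\mu_C$ may be much smaller than the range. Approximation of (1) in ratio is the case $p=1$ of the $\ell^p$ Grothendieck problem [14]. For $p<2$, constant ratios are excluded under the Small Set Expansion hypothesis [4].

### 1.3 The Balan–Jiang problem

By (4), the ratio of the direct bound is

$$\rho^{\rm dir}(n)=\sup\{\gamma(X)/\|X\|_1: X\in\mathcal P,\ X\ne O\}.$$

Determining its growth is the Balan–Jiang problem [2, 3], which comes from harmonic analysis. Inequality (5) gives $\rho^{\rm dir}(n)\le n$. Bandeira, Mixon and Steinerberger [3] proved $\rho^{\rm dir}(n)\gtrsim\sqrt n$, which is the best earlier lower bound known to us. We show that the true exponent is 1.

### 1.4 Size of semidefinite relaxations

Lee, Raghavendra and Steurer [17] obtained size lower bounds by approximating small semidefinite certificates with low-degree sums of squares. Kothari and Lin [16] recently strengthened this approach through a recursive variance decomposition. Lemma 5 below is their idea, in a form adapted to our setting. We combine it with the polynomial method of Nisan and Szegedy [19] to compare an arbitrary relaxation with the direct bound.

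## 2 Cheap eigenvalue bounds

For $S\subseteq\{1,\dots,n\}$ with $|S|=r\ge1$, let $D_S$ be diagonal, with entries $1$ on $S$ and $r$ elsewhere. Define

$$\mathcal R_r=\Big\{\sum_{|S|=r}X_S : X_S\in\mathcal P,\ \sum_{|S|=r} D_S\bullet X_S\le1\Big\}.$$

Optimizing over $\mathcal R_r$ takes one eigenvalue computation for each $S$. For $r=1$ the result is $\max\{\lambda_{\max}(C),0\}$.

**Proposition 1** *For $1\le r\le n$, the set $\mathcal R_r$ defines a semidefinite bound of size $n\binom nr+1$ and ratio at most $r+n/r$.*

**Proof.** Given $x\in B_1$, let $S$ index its $r$ entries of largest modulus, and put $a=\|x_S\|_1$. The other entries have modulus at most $a/r$. Hence $x^\top D_Sx\le a^2+a(1-a)\le1$, so $xx^\top\in\mathcal R_r$. By (5), $\gamma(X_S)\le(r+n/r)D_S\bullet X_S$. Sum over $S$ and use (4). □

## 3 Copositive bounds

### 3.1 Comparison with the direct bound

**Lemma 1** *For every $C$ we have $\frac12\mu_C^{\rm dir}\le\mu_C^{\rm cop}\le\mu_C^{\rm dir}$.*

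**Proof.** If $Y$ is feasible for the copositive bound, then $[I\mid-I]Y[I\mid-I]^\top$ is feasible for the direct bound, with the same value.

Conversely, let $X\in\mathcal P$ with $\|X\|_1=1$. The matrix $W=|X|+\operatorname{Diag}(|X|e)$ is diagonally dominant, so $W\in\mathcal P$. Therefore

$$Y=\frac18\begin{bmatrix}W+X&W-X\\W-X&W+X\end{bmatrix}\in\mathcal P\cap\mathcal N.$$

This matrix satisfies $E\bullet Y=1$ and $Q\bullet Y=\frac12C\bullet X$. □

### 3.2 A logarithmic gain

**Theorem 1** *Every $X\in\mathcal P$ of order $n$ satisfies $\gamma(X)\lesssim (n/\log^2n)\|X\|_1$.*

**Proof.** Assume $\|X\|_1=1$ and ignore zero rows. Put

$$\delta=|X|e,\qquad D=\operatorname{Diag}(\delta),\qquad Y=D^{-1/2}XD^{-1/2}.$$

Since $D-X$ is diagonally dominant, $O\preceq Y\preceq I$. Moreover, $|Y|$ fixes the vector $(\sqrt{\delta_i})_i$.

For a polynomial $q$, let $[q]$ be the sum of the moduli of its coefficients. The last observation shows that column $j$ of $D^{1/2}q(Y)$ has $\ell^1$ norm at most $[q]\sqrt{\delta_j}$. Since $\sum_j\delta_j=1$,

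$$\gamma\big(D^{1/2}q(Y)^2D^{1/2}\big)\le[q]^2. \tag{6}$$

Let $F$ be the polynomial of degree $r$ defined by

$$F(\sin^2\theta)=\frac{\sin((2r+1)\theta)}{(2r+1)\sin\theta}.$$

We have $|F|\le1$ on $[0,1]$. Also $F(0)=1$ and all roots lie in $(0,1)$, so $F\ge1$ on $(-\infty,0]$. Put $g(t)=t(1-t)F(t)^2$. Then $0\le g\le(2r+1)^{-2}$ on $[0,1]$. Considering $t<0$, $0\le t\le1$ and $t>1$ separately, we see that

$$t-g(t)=t\,\big[1-(1-t)F(t)^2\big]\ge0\qquad\text{for all real }t.$$

Thus $t=g(t)+q_1(t)^2+q_2(t)^2$, where $\deg q_i\le r+1$ and $|q_i|\le1$ on $[0,1]$. By V. Markov's inequality [22], the coefficients of $q_i$ are dominated in modulus by those of the Chebyshev polynomial $T_{r+1}(2t-1)$. Hence $[q_i]\le T_{r+1}(3)\le6^{r+1}$.

Apply (6) to $q_1,q_2$, and apply (5) with equal weights to $D^{1/2}g(Y)D^{1/2}$. This yields

$$\gamma(X)\le 2\cdot36^{\,r+1}+\frac{n}{(2r+1)^2}.$$

For $r=\lfloor(\log n)/12\rfloor$ the first term is at most $72\sqrt n$, and the result follows. □

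### 3.3 An instance with almost linear ratio

We construct a sparse matrix $X\in\mathcal P$ all of whose factorizations are expensive. It consists of closed chains attached to a common hub, resembling the clock Hamiltonians of [15]. Each link of a chain is a sparse orthogonal map. The product of the links, however, sends every sparse vector to a spread-out one.

Let $m=2^L$ be sufficiently large, and put

$$T=2L,\qquad \kappa=32(L+2),\qquad \eta=\frac1{8(T+2)}.$$

Let $H$ be the orthogonal Walsh–Hadamard matrix of order $m$, and let $P_S$ be the projector onto the coordinates in $S$. We use an estimate of Rudelson and Vershynin [23] (see also [12, Lemma 12.36]), applied to the rows of $H$. If $D$ is diagonal with independent uniform signs, then

$$\mathbb E\max_{|S|\le h}\|P_SHDHP_S\|\lesssim L^2\sqrt{h/m}\qquad(1\le h\le m).$$

We can therefore fix $V=HDH$ and an integer $h\gtrsim\eta^2m/L^4$ such that $\|P_SVP_S\|\le\eta/8$ whenever $|S|\le h$. Orthogonal projectors $P,P'$ satisfy $\|P+P'\|\le1+\|PP'\|$. Consequently

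$$\|P_Sw\|^2+\|P_SVw\|^2\le(1+\eta/8)\|w\|^2\qquad(w\in\mathbb R^m,\ |S|\le h). \tag{7}$$

Since $H$ is a Kronecker power, we can write $V=U_T\cdots U_1$, where each $U_t$ is orthogonal with two nonzero entries $\pm1/\sqrt2$ in each row. Put $V_t=U_t\cdots U_1$ and $V_0=I$.

Our vectors have $n_0=m(1+\kappa(T+1))$ coordinates. They consist of a hub block $x^0\in\mathbb R^m$ and blocks $x^{j,t}\in\mathbb R^m$, for $1\le j\le\kappa$ and $0\le t\le T$. Given diagonal sign matrices $D_j,D_j'$, define

$$w_j(x)=\sum_{t=0}^TV_t^\top x^{j,t},\qquad u(x)=x^0+\sum_{j=1}^\kappa\big(D_jw_j(x)+D_j'Vw_j(x)\big),$$

$$W(x)=\Big(\sum_j\|w_j(x)\|^2\Big)^{1/2},\qquad \Psi(x)=\|x^0\|^2+W(x)^2.$$

The objective is the quadratic form

$$x^\top Cx=W(x)^2-\|u(x)\|^2-\eta\Psi(x). \tag{8}$$

Every standard basis vector has $W\le1$, $\|u\|\le2$ and $\Psi=1$. In particular, the entries of $C$ have modulus at most 6.

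**Lemma 2** *There are signs $D_j,D_j'$ and a number $k\gtrsim m/L^{11}$ such that $\mu_C\le1/k$ and*

$$\sum_j\|D_j'z-VD_jz\|^2\ge\kappa\|z\|^2\qquad\text{for all }z\in\mathbb R^m. \tag{9}$$

**Proof.** Choose all signs independently and uniformly. The symmetric parts of $D_j'VD_j$ are independent, have mean zero, and have norm at most one. By the matrix Hoeffding inequality [24, Theorem 1.3], the largest eigenvalue of their sum exceeds $\kappa/2$ with probability at most $m\exp(-\kappa/32)<1/4$. Outside this event, (9) holds.

Next fix $z\in\mathbb R^{n_0}$ with $\Psi(z)\le2$. The $m$ coordinates $u_i(z)$ are independent, and each is a constant plus a weighted sum of independent signs. Hence

$$\mathbb E\,u_i(z)^2=v_i:=(z_i^0)^2+\sum_j\big[w_j(z)_i^2+(Vw_j(z))_i^2\big],\qquad \mathbb E\,u_i(z)^4\le3v_i^2.$$

Since $\sum_iv_i\le4$, the set $S=\{i:v_i>4/h\}$ has at most $h$ elements. By (7) and the definition of $S$,

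$$\sum_{i\notin S}v_i\ge(1-\eta/8)W(z)^2\ge W(z)^2-\frac\eta4,\qquad \sum_{i\notin S}\mathbb E\,u_i(z)^4\le\frac{48}h.$$

For independent nonnegative variables $Z_i$, the inequality $\exp(-y)\le1-y+y^2/2$ for $y\ge0$ gives

$$\Pr\Big[\sum Z_i\le\sum\mathbb EZ_i-a\Big]\le\exp\Big(-\frac{a^2}{2\sum\mathbb EZ_i^2}\Big).$$

Take $Z_i=u_i(z)^2$ for $i\notin S$, and $a=\eta/4$. We find that

$$W(z)^2-\|u(z)\|^2\le\eta/2 \tag{10}$$

fails with probability at most $\exp(-\eta^2h/1536)$.

We pass to all vectors by Maurey's sampling argument. Let $q=\lfloor c\eta^2h/L\rfloor$ for a small absolute constant $c>0$, and let $k=q\eta^2/2000$. Then $k\gtrsim\eta^6m/L^5\gtrsim m/L^{11}$.

Let $\mathcal Z$ be the set of averages of $q$ vectors from $\{0,\pm\sqrt k\,e^1,\dots,\pm\sqrt k\,e^{n_0}\}$. Neither $\mathcal Z$ nor $\Psi$ depends on the random signs, and $\log|\mathcal Z|\lesssim qL$. For small $c$, with probability at least $3/4$, inequality (10) holds for all $z\in\mathcal Z$ with $\Psi(z)\le2$. Fix signs with this property that also satisfy (9).

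We claim that $x^\top Cx\le\|x\|_1^2/k$ for every $x$. This is clear if $\|x\|_1^2\ge k\Psi(x)$, because $x^\top Cx\le\Psi(x)$.

Otherwise rescale so that $\Psi(x)=1$ and $\|x\|_1\le\sqrt k$. Then $x$ is the mean of a distribution on $\{0,\pm\sqrt k\,e^i\}$. The average $z$ of $q$ independent samples satisfies

$$\mathbb E\big[\Psi(x-z)+\|u(x-z)\|^2\big]\le 5k/q=(\eta/20)^2.$$

Thus some $z\in\mathcal Z$ has $\sqrt{\Psi(x-z)}\le\eta/20$ and $\|u(x-z)\|\le\eta/20$. In particular, $\Psi(z)\le2$.

If $\|u(x)\|\ge1$, then (8) is negative. If $\|u(x)\|<1$, the triangle inequality gives

$$W(x)^2\le W(z)^2+\frac{2\eta}{20},\qquad \|u(x)\|^2\ge\|u(z)\|^2-\frac{3\eta}{20}.$$

By (10), $x^\top Cx\le\eta/2+\eta/4-\eta<0$. This proves the claim. □

**Lemma 3** *If (9) holds, then $\mu_C^{\rm dir}\ge1/(14(T+2)^2)$.*

**Proof.** Define $\Lambda\in\mathcal P$ by

$$z^\top\Lambda z=\sum_{j=1}^\kappa\Big(\|z^{j,0}-D_jz^0\|^2+\sum_{t=1}^T\|z^{j,t}-U_tz^{j,t-1}\|^2+\|z^{j,T}-D_j'z^0\|^2\Big).$$

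The vector $D_j'z^0-VD_jz^0$ is a sum of orthogonal images of the $T+2$ differences belonging to chain $j$. The Cauchy–Schwarz inequality and (9) give

$$z^\top\Lambda z\ge\frac{\kappa}{T+2}\|z^0\|^2=8\eta\kappa\|z^0\|^2.$$

Hence $X=\Lambda-8\eta\kappa P_0\in\mathcal P$, where $P_0$ projects onto the hub block.

Write $\Lambda=\sum bb^\top$, with one vector $b$ for each squared coordinate in its definition. With $\xi$ running through the standard basis of $\mathbb R^m$, there are three types:

- $b^{j,t}=\xi$ and $b^{j,t-1}=-U_t^\top\xi$. Here $w_j(b)=0$, so $b^\top Cb=0$.
- $b^{j,0}=\xi$ and $b^0=-D_j\xi$. Here $w_j(b)=\xi$ and $u(b)=D_j'V\xi$, so $b^\top Cb=-2\eta$.
- $b^{j,T}=\xi$ and $b^0=-D_j'\xi$. Here $w_j(b)=V^\top\xi$ and $u(b)=D_jV^\top\xi$, so $b^\top Cb=-2\eta$.

Thus $C\bullet\Lambda=-4\eta\kappa m$. Also $C\bullet P_0=-(1+\eta)m$, and therefore $C\bullet X\ge4\eta\kappa m$.

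Each $b$ has $\|b\|_1\le1+\sqrt2$, so $\|X\|_1\le7\kappa(T+2)m$. The matrix $X/\|X\|_1$ is feasible for the direct bound and has at least the asserted value. □

**Theorem 2** *For every $n\ge2$ there is a symmetric matrix $C$ of order $n$ with*

$$|c_{ij}|\le1,\qquad \mu_C\lesssim\frac{\log^{13}n}{n},\qquad \mu_C^{\rm dir}\gtrsim\frac1{\log^2n}.$$

*Both $\rho^{\rm cop}(n)$ and $\rho^{\rm dir}(n)$ satisfy the estimates in (2).*

**Proof.** For bounded $n$, take $C=I$. Otherwise choose the largest $m=2^L$ with $n_0\le n$, so that $m\gtrsim n/\log^2n$. Divide the matrix in (8) by 6 and pad it with zeros. Lemmas 2 and 3 give the first assertion. The second follows from it, together with Lemma 1, Theorem 1 and (4). □

**Remark 1** *The estimates also hold for the complex Balan–Jiang problem. The proof of Theorem 1 applies to Hermitian matrices. For a real matrix, complex factors give no advantage, since $\|\operatorname{Re}x\|_1^2+\|\operatorname{Im}x\|_1^2\le\|x\|_1^2$.*

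## 4 General semidefinite bounds

In Theorem 2, the direct bound is within a polylogarithmic factor of the largest entry of $C$. We show that this property allows the gap to be transferred to every semidefinite bound.

### 4.1 From small relaxations to low-degree squares

The first lemma is standard; see [13, 17].

**Lemma 4** *Let $\mathcal R$ define a semidefinite bound of size $s$. Consider finitely many points $x\in B_1$ and finitely many matrices $C$ with $\mu_C^{\mathcal R}\le\beta$. Suppose that $\beta-x^\top Cx\le M$ for all these pairs. Then there are positive semidefinite matrices $A_C,S_x$ of order $s+1$ with*

$$\beta-x^\top Cx=A_C\bullet S_x,\qquad \|S_x\|\le1,\qquad\|A_C\|\le(s+1)M.$$

**Proof.** Restrict the defining pencil $\mathcal L$ to the affine hull of its feasible set and remove its common kernel. The resulting system is strictly feasible. Strong duality gives $\beta-C\bullet X=A\bullet\mathcal L+\alpha$ on the feasible set, with $A\succeq O$ and $\alpha\ge0$. Evaluating at a fixed lift of each $xx^\top$ gives a factorization of order $s+1$.

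By [11, Corollary 6.8], a matrix with entries in $[0,M]$ and a positive semidefinite factorization of order $r$ has one in which the product of the largest norms of the two families is at most $rM$. A scalar rescaling completes the proof. □

Let $G$ be a finite abelian group. A function on $G^K$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ coordinates. For an integer $J\ge2$, let $\Theta$ be the averaging operator that independently replaces each coordinate, with probability $1/J$, by a uniform element of $G$.

**Lemma 5** *Suppose that $f(b+\tau)=A(\tau)\bullet S(b)$ for all $b,\tau\in G^K$. Assume that the factors are positive semidefinite of order $r$, with $\|S(b)\|\le1$ and $\|A(\tau)\|\le rM$. Then there is a function $P$ of degree at most $J^2$, from $G^K$ to a Euclidean space, such that*

$$\big|\,\|P(a)\|^2-\Theta^Jf(a)\,\big|\le4r^2M\exp(-J)\qquad\text{for every }a\in G^K.$$

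**Proof.** Following [16], put $S_0=S$ and

$$R_i=\Theta\big(S_{i-1}^{1/2}\big),\qquad S_i=\Theta S_{i-1}-R_i^2.$$

Thus $S_i$ is the variance of a random symmetric matrix. If $O\preceq Z\preceq2cI$, then

$$O\preceq\mathbb E(Z-\mathbb EZ)^2\preceq\mathbb E(Z-cI)^2\preceq c^2I.$$

By induction, $O\preceq S_i\preceq4^{-i}I$. Moreover,

$$\Theta^JS=\sum_{i=1}^J\Theta^{J-i}(R_i^2)+S_J. \tag{11}$$

Let $\widetilde R_i$ be the part of the Fourier expansion of $R_i$ whose characters involve at most $J^2$ coordinates. It takes real symmetric values. The operator $\Theta$ multiplies every other character by at most $\exp(-J)$. By Parseval's identity,

$$\mathbb E\|R_i-\widetilde R_i\|_F^2\le r4^{1-i}\exp(-2J),\qquad \mathbb E\|\widetilde R_i\|_F^2\le\mathbb E\|R_i\|_F^2\le r4^{1-i},$$

with expectations uniform over $G^K$. The mean trace norm of $R_i^2-\widetilde R_i^2$ is therefore at most $2r4^{1-i}\exp(-J)$.

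For every $a$ we have $\Theta^Jf(a)=\mathbb E_\tau\,A(\tau)\bullet\Theta^JS(a-\tau)$. Substitute (11), drop $S_J$, and replace each $R_i$ by $\widetilde R_i$. Since $a-\tau$ is uniform and $\Theta$ preserves the uniform distribution, the error is at most

$$\tfrac83r^2M\exp(-J)+r^2M4^{-J}\le4r^2M\exp(-J).$$

What remains is a nonnegative combination of functions $\|A(\tau)^{1/2}\widetilde R_i(a')\|_F^2$, where $a'$ is $a-\tau$ with some coordinates replaced by constants. Each is the squared norm of a function of $a$ of degree at most $J^2$. Concatenating these functions, with the square roots of their weights, gives $P$. □

### 4.2 Transferring a gap of the direct bound

**Theorem 3** *For every integer $s\ge1$ and every $0<v\le1$ there is an integer $K\lesssim v^{-2}\log^8(2s/v)$ with the following property. Let $C$ be symmetric of order $n_0$, with $|c_{ij}|\le1$ and $\mu_C^{\rm dir}\ge v$. Let $\mathcal R$ define a semidefinite bound of size $s$ in dimension $n\ge2n_0K^2$. Then some symmetric $C'$ of order $n$ satisfies*

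$$\mu_{C'}\le\mu_C\qquad\text{and}\qquad\mu_{C'}^{\mathcal R}>K^{-2}.$$

**Proof.** Put $J=\lceil c\log(2s/v)\rceil$, $d=J^2$ and $K=\lceil10^8d^4/v^2\rceil$. For a large absolute constant $c$,

$$\varepsilon:=8(s+1)^2K^2\exp(-J)\le v/100.$$

*The instances.* Let $G$ be cyclic of order $2n_0K$. Choose $\phi:G\to\mathbb R^{n_0}$ that takes each value $\pm e^i$ exactly once, vanishes elsewhere, and has $\phi(0)=0$. Let $g_i,\bar g_i$ be the elements with $\phi(g_i)=e^i$ and $\phi(\bar g_i)=-e^i$.

Index $2n_0K^2$ of the coordinates of $\mathbb R^n$ by pairs $(l,g)\in\{1,\dots,K\}\times G$. For $\tau\in G^K$, let $M_\tau$ map $e^{(l,g)}$ to $\phi(g+\tau_l)$, and map the unused basis vectors to zero. This map does not increase the $\ell^1$ norm. Hence $C_\tau=M_\tau^\top CM_\tau$ satisfies $\mu_{C_\tau}\le\mu_C$.

Suppose, for a contradiction, that $\mu_{C_\tau}^{\mathcal R}\le K^{-2}$ for all $\tau$. For $b\in G^K$, put $x^b=K^{-1}\sum_le^{(l,b_l)}\in B_1$. Then

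$$1-K^2(x^b)^\top C_\tau x^b=f(b+\tau),\qquad f(a)=1-\sum_{l,l'}\phi(a_l)^\top C\phi(a_{l'}).$$

Apply Lemmas 4 and 5 with $M=2K^2$. We obtain $P$ of degree at most $d$ such that $\|P\|^2$ is uniformly within $\varepsilon$ of $\Theta^Jf$.

Put $\theta=(1-1/J)^J\ge1/4$. Since $\phi$ has mean zero,

$$\Theta^Jf(a)=1-\theta^2\sum_{l\ne l'}\phi(a_l)^\top C\phi(a_{l'})-\theta\sum_l\phi(a_l)^\top C\phi(a_l)-(1-\theta)\alpha, \tag{12}$$

where $\alpha=K\,\mathbb E_g\,\phi(g)^\top C\phi(g)\in[-1,1]$. In particular,

$$\|P(a)\|^2\le7\quad\text{if }a\text{ has at most two nonzero coordinates}. \tag{13}$$

*Second differences are small.* Let $\Delta_l^iP(a)$ be the value of $P$ with $a_l$ set to $g_i$, minus its value with $a_l$ set to $0$. Fix $i,j$, possibly equal.

For $0<t<1$, let $\nu_t$ give mass $1-t$ to $0$ and mass $t/4$ to each of $g_i,\bar g_i,g_j,\bar g_j$, with masses added if $i=j$. Write $\mathbb E_t$ for expectation under $\nu_t^K$. The terms with $l\ne l'$ in (12) have mean zero, so $\mathbb E_t\|P\|^2\le2K$.

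The function

$$\chi_i(g)=\frac{\mathbf 1[g=g_i]}{\nu_t(g_i)}-\frac{\mathbf 1[g=0]}{1-t}$$

has mean zero and second moment at most $4/(t(1-t))$. The same holds for $\chi_j$. For $l\ne l'$ put

$$q_{ll'}(t)=\mathbb E_t\,\Delta_l^i\Delta_{l'}^jP=\mathbb E_t\big[P(a)\chi_i(a_l)\chi_j(a_{l'})\big].$$

The first expression shows that $q_{ll'}$ is a vector polynomial of degree at most $d-2$. The products $\chi_i(a_l)\chi_j(a_{l'})$ with $l<l'$ are mutually orthogonal, as are those with $l>l'$. Bessel's inequality, applied to both families, gives

$$t^2(1-t)^2\sum_{l\ne l'}\|q_{ll'}(t)\|^2\le32\,\mathbb E_t\|P\|^2\le64K.$$

Thus the vector polynomial $t(1-t)(q_{ll'}(t))_{l\ne l'}$ has degree at most $d$ and norm at most $8\sqrt K$ on $[0,1]$. By Markov's inequality [22], its derivative at $0$ has norm at most $16d^2\sqrt K$. Writing $z_{ll'}=q_{ll'}(0)=\Delta_l^i\Delta_{l'}^jP(0)$, we obtain

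$$\frac1{K(K-1)}\sum_{l\ne l'}\|z_{ll'}\|^2\le\delta^2,\qquad \delta:=\sqrt{512\,d^4/K}\le v/400. \tag{14}$$

*A certificate for the direct bound.* Put $r_l^i=\Delta_l^iP(0)$. By (13), $\|r_l^i\|^2\le28$. Let $a$ have $a_l=g_i$, $a_{l'}=g_j$, and all other coordinates zero. Then $P(a)=P(0)+r_l^i+r_{l'}^j+z_{ll'}$, and expanding squares gives

$$\Delta_l^i\Delta_{l'}^j\big(\|P\|^2\big)(0)=2\langle r_l^i,r_{l'}^j\rangle+2\langle P(a),z_{ll'}\rangle-\|z_{ll'}\|^2.$$

By (12), the left side is within $4\varepsilon$ of $-2\theta^2c_{ij}$. By (13) and (14), the average of $\langle r_l^i,r_{l'}^j\rangle$ over $l\ne l'$ is therefore within $2\varepsilon+4\delta$ of $-\theta^2c_{ij}$.

Let $Z\in\mathcal P$ be the Gram matrix of the vectors $K^{-1}\sum_lr_l^i$, for $i=1,\dots,n_0$. The pairs with $l=l'$ have total weight $1/K$. Hence every entry of $Z+\theta^2C$ has modulus at most

$$2\varepsilon+4\delta+29/K\le v/25.$$

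For $X$ attaining $\mu_C^{\rm dir}$, this implies

$$v/16\le\theta^2C\bullet X\le(Z+\theta^2C)\bullet X\le v/25,$$

a contradiction. Some $C_\tau$ is therefore the required matrix. □

### 4.3 Size versus accuracy

**Theorem 4** *If $s\ge n\ge2$, every semidefinite bound for (1) of size at most $s$ has ratio $\gtrsim n/\log^{61}s$. If $3n^2\le s\le2^n$, some semidefinite bound of size at most $s$ has ratio $\lesssim n/\log^{1/2}s$.*

**Proof.** For the lower bound, take $v=c/\log^2n$, with $c>0$ so small that the matrices of Theorem 2 have $\mu_C^{\rm dir}\ge v$ in all orders up to $n$. Theorem 3 supplies $K\lesssim\log^{12}s$.

If $n<4K^2$, the assertion follows because every ratio is at least one. Otherwise use the matrix of Theorem 2 of order $n_0=\lfloor n/(2K^2)\rfloor$. Theorem 3 gives $C'$ with

$$\mu_{C'}^{\mathcal R}>K^{-2},\qquad \mu_{C'}\lesssim\frac{K^2\log^{13}n}{n}.$$

The ratio is thus $\gtrsim n/(K^4\log^{13}n)\gtrsim n/\log^{61}s$.

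For the upper bound, use the copositive bound if $\log s\le\log^4n$ or $n<4$. Otherwise apply Proposition 1 with $r=\lfloor\sqrt{\log s}\rfloor\le\sqrt n$. The logarithm of the size is at most $(r+2)\log n\le\log s$, and the ratio is at most $2n/r$. □

## 5 Relations between bounds

### 5.1 Nesterov's bound

In maximization form, Nesterov's bound is

$$\min\{\lambda:S\succeq O,\ S\succeq C,\ \operatorname{diag}(S)=\lambda e\}.$$

It is at most $\max\{\lambda_{\max}(C),0\}$, so its ratio is at most $n$.

This order is attained. By Kashin's theorem [10], there is a subspace of dimension at least $n/2$ on which $\|x\|_1^2\gtrsim n\|x\|^2$. Let $\Pi$ project onto it, and put $C=\Pi-t(I-\Pi)$. Every feasible $S$ has $\operatorname{trace}S\ge\Pi\bullet C\ge n/2$, so the bound is at least $1/2$. By compactness, $\lim_{t\to\infty}\mu_C\lesssim1/n$.

By (2), the domination of Nesterov's bound found in [7] therefore improves the worst-case ratio by an unbounded, but only polylogarithmic, factor.

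### 5.2 Parrilo's hierarchy and linear cuts

Let $\mathcal K_r$ be Parrilo's cone [20] of symmetric matrices $M$ of order $2n$ for which $(\sum_iy_i^2)^r\sum_{ij}m_{ij}y_i^2y_j^2$ is a sum of squares. These cones increase with $r$, and $\mathcal K_0=\mathcal P+\mathcal N$.

For a graph $\mathcal G$ on $2n$ nodes, with adjacency matrix $A_{\mathcal G}$ and clique number $\omega(\mathcal G)$, the corresponding cut of [7, Section 6.2] is

$$A_{\mathcal G}\bullet Y\le1-1/\omega(\mathcal G). \tag{15}$$

**Corollary 1** *For every integer $r\ge0$, each of the following bounds has ratio $\gtrsim n/((r+1)\log n)^{61}$:*

*(a) the bound $\inf\{\lambda:\lambda E-Q\in\mathcal K_r\}$;*

*(b) the copositive bound with any collection of cuts (15) having $\omega(\mathcal G)\le r+1$, even if the collection depends on $C$.*

**Proof.** The moment dual of (a) is a semidefinite bound of size at most $(2n)^{r+2}$. By weak duality its value does not exceed that of (a), so Theorem 4 applies.

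Baek and Vargas [1] proved the conjecture of de Klerk and Pasechnik [9]. Applied to the complement of $\mathcal G$, their theorem states that

$$\omega(\mathcal G)(E-A_{\mathcal G})-E\in\mathcal K_{\omega(\mathcal G)-1}.$$

Every matrix feasible for the moment dual of (a) is therefore doubly nonnegative and satisfies all the cuts in (b). □

The case $r=1$ includes the convex/edge-optimal decomposition bound of [7], with any choice of triangle-free graph.

## 6 Bounding a quadratic form over an ℓᵖ ball

Let $1\le p<2$, and define semidefinite bounds and ratios with the unit $\ell^p$ ball $B_p$ in place of $B_1$. Since

$$\|x\|\le\|x\|_p\le n^{1/p-1/2}\|x\|,$$

the bound $\max\{\lambda_{\max}(C),0\}$ has ratio at most $n^{2/p-1}$. This is optimal among semidefinite bounds of polynomial size, up to logarithmic factors.

**Corollary 2** *Let $1\le p<2$ and $s\ge n\ge2$. Every semidefinite bound of size at most $s$ for maximizing quadratic forms over $B_p$ has ratio $\gtrsim n^{2/p-1}/\log^{61}s$.*

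**Proof.** We have $B_1\subseteq B_p\subseteq n^{1-1/p}B_1$. A semidefinite bound of ratio $\rho$ for $B_p$ is therefore a semidefinite bound of ratio at most $\rho\,n^{2-2/p}$ for $B_1$. Apply Theorem 4. □

## References

[1] Baek, J., and L. F. Vargas (2026), "Sum-of-squares certificates for copositive matrices via recursive identities: the de Klerk–Pasechnik conjecture and Hoffman–Pereira matrices," arXiv:2609.01010.

[2] Balan, R., and F. Jiang (2024), "Factorization of positive-semidefinite operators with absolutely summable entries," preprint.

[3] Bandeira, A. S., D. G. Mixon, and S. Steinerberger (2024), "A lower bound for the Balan–Jiang matrix problem," *Appl. Comput. Harmon. Anal.* **73**.

[4] Bhattiprolu, V., E. Lee, and A. Naor (2021), "A framework for quadratic form maximization over convex sets through nonconvex relaxations," *Proc. 53rd ACM STOC*.

[5] Bomze, I. M., F. Frommlet, and M. Rubey (2007), "Improved SDP bounds for minimizing quadratic functions over the $\ell^1$-ball," *Optim. Lett.* **1**, 49–59.

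[6] Bomze, I. M., and E. de Klerk (2002), "Solving standard quadratic optimization problems via linear, semidefinite and copositive programming," *J. Global Optim.* **24**, 163–185.

[7] Bomze, I. M., M. Locatelli, and F. Tardella (2005), "Efficient and cheap bounds for (standard) quadratic optimization," Technical Report 10-05, DIS, Università di Roma "La Sapienza".

[8] d'Aspremont, A., L. El Ghaoui, M. I. Jordan, and G. R. G. Lanckriet (2007), "A direct formulation for sparse PCA using semidefinite programming," *SIAM Rev.* **49**, 434–448.

[9] de Klerk, E., and D. V. Pasechnik (2002), "Approximation of the stability number of a graph via copositive programming," *SIAM J. Optim.* **12**, 875–892.

[10] Kashin, B. S. (1977), "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.* **41**, 334–351.

[11] Fawzi, H., J. Gouveia, P. A. Parrilo, R. Z. Robinson, and R. R. Thomas (2015), "Positive semidefinite rank," *Math. Program.* **153**, 133–177.

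[12] Foucart, S., and H. Rauhut (2013), *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, New York.

[13] Gouveia, J., P. A. Parrilo, and R. R. Thomas (2013), "Lifts of convex sets and cone factorizations," *Math. Oper. Res.* **38**, 248–264.

[14] Khot, S., and A. Naor (2012), "Grothendieck-type inequalities in combinatorial optimization," *Comm. Pure Appl. Math.* **65**, 992–1035.

[15] Kitaev, A. Yu., A. H. Shen, and M. N. Vyalyi (2002), *Classical and Quantum Computation*, AMS, Providence.

[16] Kothari, P. K., and A. D. Lin (2026), "Exponential lower bounds on semidefinite programming relaxations for CSPs," arXiv:2612.02300.

[17] Lee, J. R., P. Raghavendra, and D. Steurer (2015), "Lower bounds on the size of semidefinite programming relaxations," *Proc. 47th ACM STOC*, 567–576.

[18] Nesterov, Y., H. Wolkowicz, and Y. Ye (2000), "Semidefinite programming relaxations of nonconvex quadratic optimization," in *Handbook of Semidefinite Programming*, Kluwer, Dordrecht.

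[19] Nisan, N., and M. Szegedy (1994), "On the degree of Boolean functions as real polynomials," *Comput. Complexity* **4**, 301–313.

[20] Parrilo, P. A. (2000), *Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization*, Ph.D. thesis, California Institute of Technology.

[21] Pınar, M. Ç., and M. Teboulle (2006), "On semidefinite bounds for maximization of a non-convex quadratic objective over the $\ell_1$ unit ball," *RAIRO Oper. Res.* **40**, 253–265.

[22] Rivlin, T. J. (1990), *Chebyshev Polynomials*, 2nd ed., Wiley, New York.

[23] Rudelson, M., and R. Vershynin (2008), "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.* **61**, 1025–1045.

[24] Tropp, J. A. (2012), "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.* **12**, 389–434.

[25] Xia, Y., Y.-J. Gong, and S.-N. Han (2014), "A new semidefinite relaxation for $\ell_1$-constrained quadratic optimization and extensions," arXiv:1401.0081.
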